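# Privacy from Blockage: An Entropy Threshold for Semi-Decentralized Federated Learning with a Blind Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private aggregation in the collaborative relaying model of federated learning. Uplinks are blocked at random, and a blind parameter server (PS) observes only the noiseless sum of the unblocked transmissions. Each client requires record-level Rényi differential privacy against an honest-but-curious coalition of the PS and all its non-neighbors. We show that blockages which nobody observes can replace a trusted server. Let $H$ be the entropy of the blockage pattern, and let $\vartheta$ be the Lovász number of the square of the client graph. For unrestricted updates of dimension $d\to\infty$, every protocol with $\beta d$ uplink slots has at least $\max\{1,\vartheta e^{-2\beta H}\}$ times the squared error of a trusted server. We give a relaying scheme that approaches this exponent as the expected number of unblocked uplinks in every neighborhood grows. For such networks with $\vartheta\to\infty$, there is a sharp threshold at $d\ln\vartheta/(2H)$ slots. Below it the error ratio is a power of $\vartheta$, and above it the ratio tends to one. With reliable uplinks, or with a PS that observes the blockages, the ratio remains $\vartheta$.

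## I. Introduction

Federated learning (FL) trains a model by repeatedly summing client updates at a parameter server (PS). A trusted PS can make each sum differentially private by adding Gaussian noise once. If a client must be protected against the PS and the other $n-1$ clients together, without computational assumptions, the variance grows by a factor of order $n$ [4], [5].

Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1] introduced collaborative relaying for FL over intermittently blocked uplinks. Their clients forward one another's updates without knowing which uplinks are blocked. Their PS is *blind*: it receives an over-the-air sum and is not told who contributed to it. One of their motivations is that this anonymity should improve privacy. It is natural to ask how large the improvement can be, and whether it survives when clients collude with the PS.

We answer this question for high-dimensional updates and honest-but-curious parties. The starting observation is that the blockage pattern is a random string that no party is told. Noise made from this string can therefore protect all clients at once. The string has finite entropy, and the channel applies only linear maps to it, so the benefit is limited.

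We prove that one nat of blockage entropy per model coordinate reduces the optimal squared error by a factor of at most $e^2$, for all interactive protocols. We then construct a relaying scheme that approaches this exchange rate when every neighborhood is well connected to the PS. On such networks the error decreases until it meets that of a trusted server. In particular, intermittent uplinks can yield an error smaller than the best possible with reliable uplinks, by a factor of order $n$.

*Related Works:* Saha et al. [2] add privacy noise to collaborative relaying and optimize over a family of linear schemes. Vithana et al. [6] optimize correlated Gaussian noise under dropouts and collusion. Our trust model is that of Ghazi et al. [3]. For scalar sums over reliable links, they bound the error between the packing number and the fractional domination number of the graph. The parameter $\vartheta$ lies between these two numbers, and it is the zero-entropy endpoint of our tradeoff.

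Earlier analyses of over-the-air privacy rely on receiver noise, on noise added by non-colluding devices, or on amplification by anonymous sampling [7]–[9]. Here the receiver is noiseless, and the coalition knows all noise added outside the protected neighborhood. Channel randomness and anonymity are known cryptographic resources [10], [11], and noise built from coin flips goes back to [12]. To our knowledge, the tradeoff between blockage entropy and private accuracy has not been determined before.

We use several existing ideas. The converse builds on the conditional independence of two sides of a protocol given their transcript, as used in [4], [5]. The scheme uses cancelling masks, as in secure aggregation [13]. Its noise generator is related to channel resolvability [14]. Its analysis uses the approximate normality of random projections [16], applied to a posterior distribution as in [15].

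*Paper Organization:* Sec. II describes the model and the scheme. Sec. III bounds the optimal error from both sides, and Sec. IV derives the number of slots required. Sec. V works out two topologies, and Sec. VI concludes. The longer proofs are in the appendices.

## II. System Model for Private Collaborative Relaying

Client $i\in[n]$ holds an update $x_i\in\mathbb R^d$, and the PS wants $\sum_i x_i$. One data record changes $x_i$ by at most $1$ in Euclidean norm, as when $x_i$ is a sum of clipped per-sample gradients. The updates are otherwise unrestricted. Logarithms are natural, and $h_2$ is the binary entropy function.

### A. Communication Model

**Uplink and downlink.** In uplink slot $t$, each client $j$ transmits a vector $m_j(t)\in\mathbb R^d$, and the PS receives $\sum_j\tau_j(t)m_j(t)$. The states $\tau_j(t)\sim\mathrm{Bern}(p_j)$ are independent across clients and slots, and no party is told their values. The downlink is a reliable broadcast. As in [1], there is no receiver noise or power constraint. The blockage entropy of one slot is
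$$H=\sum_j h_2(p_j).$$

**Links between clients.** The edges of an undirected graph $G$ are reliable private links. Let $\bar{\mathcal N}_i$ consist of client $i$ and its neighbors. We assume that each $\bar{\mathcal N}_i$ contains a client with $p_j>0$. The graph $G^2$ joins $i\ne l$ when $\bar{\mathcal N}_i\cap\bar{\mathcal N}_l\neq\emptyset$, and $\vartheta=\vartheta(G^2)$ is its Lovász number [18].

**Protocols.** All parties know $G$ and $p$ and have independent private coins. A protocol proceeds in rounds, and each message is an arbitrary measurable function of its sender's view. The PS announces when a slot opens and when the protocol stops. It stops almost surely and outputs an estimate $\hat y$. We count only the number $T$ of uplink slots.

### B. Privacy and Error

Let $W_i$ consist of the coins and received messages of the PS and of all clients outside $\bar{\mathcal N}_i$, together with all updates other than $x_i$. Fix $\sigma>0$ and a finite $\omega>1$. A protocol is *private* if
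$$D_\alpha\big(W_i(x)\,\|\,W_i(x')\big)\le\frac{\alpha}{2\sigma^2},\qquad 1<\alpha\le\omega, \tag{1}$$
for every $i$ and all inputs $x,x'$ that differ only in update $i$, with $\|x_i-x_i'\|\le1$. Here $D_\alpha$ is the Rényi divergence. This is truncated concentrated differential privacy [17].

A trusted server obtains this guarantee for its output by adding $N(0,\sigma^2I_d)$, at squared error $d\sigma^2$. We therefore define the *overhead*
$$K_d(\beta)=\inf\ \sup_x\frac{\mathbb E\|\hat y-\sum_i x_i\|^2}{d\sigma^2},$$
where the infimum is over private protocols with $\mathbb ET\le\beta d$ on every input. We write $\underline K(\beta)$ and $\overline K(\beta)$ for its lower and upper limits as $d\to\infty$, with $G,p,\sigma,\omega$ fixed.

### C. Collaborative Relaying of Masks

The scheme uses two kinds of noise. Blockages supply a large discrete noise, and the clients supply a small continuous noise that smooths it.

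Call a matrix $Q\succ0$ *admissible* if $Q_{ii}=1$ for all $i$, and $Q_{il}=0$ whenever $\bar{\mathcal N}_i\cap\bar{\mathcal N}_l=\emptyset$. Assign each nonzero term $Q_{il}g_ig_l/2$ of $g^\top Qg/2$ to a client in $\bar{\mathcal N}_i\cap\bar{\mathcal N}_l$. The sum $E_j(g)$ of the terms assigned to $j$ depends only on the coordinates in $\bar{\mathcal N}_j$. Alg. 1 samples $N(0,Q^{-1})$ conditioned on the cube $[-R,R]^n$.

> **Algorithm 1: Client noise** (run in each component of $G$)
>
> 1. Each client $i$ draws $g_i$ uniformly from $[-R,R]$ and sends it to its neighbors.
> 2. Each client $j$ accepts with probability $\exp(\min E_j-E_j(g))$, where the minimum is over the cube.
> 3. The decisions are flooded through the component. Unless all clients accept, they restart with fresh coins.

### D. PS Aggregation

Put $a(p)=h_2(p)/(p(1-p))$ for $0<p<1$, and $a(0)=a(1)=0$. Alg. 2 has integer parameters $k,\ell$, a probability $\eta$, and positive parameters $B,\kappa,s,s_0,A$. It requires $d\ge k+n$. Updates are padded with zeros to length $d'=k\lceil d/k\rceil$, and the coordinates are divided into blocks of length $k$.

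> **Algorithm 2: Aggregation with blockage noise**
>
> 1. The clients run Alg. 1 once per coordinate, so that client $i$ obtains $g_i\in\mathbb R^{d'}$. The PS broadcasts a Haar-distributed orthogonal $d'\times d'$ matrix $O$.
> 2. Each block is given $\ell$ slots. In each slot $t$:
>    - The PS puts each client in a relay set $\mathcal R_t$ independently with probability $\eta$. It broadcasts $\mathcal R_t$ and independent vectors $c_{tj}\sim N\big(0,\frac{\kappa^2a(p_j)}{kB}I_k\big)$.
>    - Each $j\notin\mathcal R_t$ transmits $c_{tj}$.
>    - Each $j\in\mathcal R_t$ collects a fresh mask $u_{tji}\sim N(0,A^2I_k)$ from every $i\in\bar{\mathcal N}_j$. It transmits their sum, followed by the $j$th unit vector of $\mathbb R^n$.
>    - The PS stores the first $k$ received coordinates $r_t$. From the next $n$ it reads which relays were unblocked, and announces them. Client $i$ sets $U_{ti}=\sum_{j\in\mathcal R_t\cap\bar{\mathcal N}_i}\tau_j(t)u_{tji}$.
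> 3. Client $i$ draws $z_i\sim N(0,I_{d'})$ and forms $y_i=Ox_i+s_0z_i+\kappa sg_i-\sum_tU_{ti}$. Sums over $t$ are taken block by block.
> 4. For each $i$ in turn, a client $j\in\bar{\mathcal N}_i$ with $p_j>0$ transmits $y_i$ alone, in at most two pieces. It repeats each piece until the PS acknowledges it.
> 5. The PS outputs the first $d$ coordinates of $O^\top\big[\sum_iy_i+\sum_t\big(r_t-\sum_{j\notin\mathcal R_t}p_jc_{tj}\big)\big]$.

The masks cancel, so the estimate is unbiased. Their purpose is to prevent a coalition from reading the link states off the individual slots.

## III. Error Analysis

The bounds involve two versions of the entropy $H$:
$$H^+=\max_i\Big[H-\prod_{l\in\bar{\mathcal N}_i}(1-p_l)\sum_{j\notin\bar{\mathcal N}_i}h_2(p_j)\Big],$$
$$H^-=\max_{\eta\in[0,1]}\min_i\ (1-\eta)\sum_jh_2(p_j)\Big[1-\prod_{l\in\bar{\mathcal N}_i\setminus\{j\}}(1-\eta p_l)\Big].$$
They satisfy $H^-\le H^+\le H$. Both discount the slots in which a whole neighborhood is blocked, and $H^-$ also discounts the revealed states of the relays.

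### A. A Lower Bound for All Protocols

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and set
$$\sigma_d^2=\frac{v_d^{2/d}}{2\pi e\,\big(e^{1/(d\sigma^2)}-1\big)}.$$
Stirling's formula gives $\sigma_d\to\sigma$ as $d\to\infty$.

**Theorem 1.** *For all $G$, $p$ and $d$, every private protocol with $\mathbb ET\le\beta d$ on every input satisfies*
$$\sup_x\mathbb E\Big\|\hat y-\sum_ix_i\Big\|^2\ge d\sigma_d^2\max\big\{1,\ \vartheta e^{-2\beta H^+}\big\}.$$
*This holds even if every pair of parties also has a free private channel. If the PS is told the link states, or each client is told its own, the bound holds with $H^+$ replaced by $0$.*

The proof is in Appendix A. It does not assume linearity or unbiasedness.

### B. An Upper Bound by Collaborative Relaying

For $\delta\in(0,1)$ and $B>0$, let
$$F_\delta(B)=\min\Big\{\frac{16}{\delta^2},\ 1+\frac{192}{\delta^3\sqrt B}\Big\}.$$
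The next lemma is the main step. It concerns a random linear image of hidden bits with $B$ nats per coordinate. An exponentially small Gaussian perturbation suffices to give this image bounded Fisher information. For large $B$, the Fisher information is close to that of a Gaussian of the same variance.

**Lemma 1.** *Fix $\delta\in(0,1)$, $B>0$ and a finite set $\mathcal P\subset(0,1)$, and let $s^2=1/(e^{2(1-\delta)B}-1)$. For each $k$, let $\tau_1,\dots,\tau_N$ be independent bits with means $p_b\in\mathcal P$ and total entropy $kB+O(1)$. Put*
$$\xi_b=\sqrt{\frac{a(p_b)}{kB}}\,(\tau_b-p_b),\qquad \nu=C\xi+sz,$$
*where $C\in\mathbb R^{k\times N}$ and $z\in\mathbb R^k$ have independent standard Gaussian entries, independent of the bits. If $f(\cdot\mid C)$ is the conditional density of $\nu$, then*
$$\limsup_{k\to\infty}\frac1k\,\mathbb E\|\nabla\ln f(\nu\mid C)\|^2\le F_\delta(B).$$

**Theorem 2.** *For every network and every $\beta>0$, we have $\overline K(\beta)\le\vartheta$. If $H^->0$, then for every $\delta\in(0,1)$,*
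$$\overline K(\beta)\le F_\delta(\beta H^-)\left[\frac H{H^-}+\frac{\vartheta}{e^{2(1-\delta)\beta H^-}-1}\right]. \tag{2}$$
*Both bounds are achieved by the unbiased scheme of Alg. 2.*

The proofs are in Appendices B and C. It follows that the limiting overhead equals $\vartheta$ for every $\beta>0$ when the uplinks are reliable or their states are observed. Any improvement requires random blockages, a blind PS, and clients that are not told their link states.

*Remark 1.* Alg. 1 is a rejection sampler and may need exponentially many rounds between clients. With $Q=I$ it can be skipped, since each client can sample its own noise. Theorem 2 then holds with $n$ in place of $\vartheta$.

## IV. Optimizing the Number of Uplink Slots

Let $\lambda=\min_i\sum_{j\in\bar{\mathcal N}_i}p_j$ be the smallest expected number of unblocked uplinks in a neighborhood. Removing one client lowers this sum by at most $1$. Hence, for $\lambda\ge1$ and every $\eta\in[0,1]$,
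$$H^-\ge(1-\eta)\big(1-e^{-\eta(\lambda-1)}\big)H. \tag{3}$$

**Corollary 1.** *Suppose that $\lambda\ge2$, $H>0$ and $768\le K_0\le\vartheta/2$. Then $\beta^\star=\inf\{\beta:\overline K(\beta)\le K_0\}$ satisfies*
$$\frac{\ln(\vartheta/K_0)}{2H}\le\beta^\star\le\frac{6\ln(1+128\vartheta/K_0)}{H}.$$
*Thus overhead $K_0$ takes $\Theta\big(d\ln(\vartheta/K_0)/H\big)$ slots as $d\to\infty$, with universal constants.*

*Proof.* The lower bound follows from Theorem 1 and $H^+\le H$. Taking $\eta=1/2$ in (3) gives $H^-\ge H/6$. With $\delta=1/2$, (2) then gives $\overline K(\beta)\le384+64\vartheta/(e^{\beta H/6}-1)$. ∎

**Corollary 2 (sharp threshold).** *Consider a sequence of networks with $H>0$, $\lambda\to\infty$ and $\vartheta\to\infty$. Fix $c>0$ and let $\beta=c\ln\vartheta/(2H)$. Then both $\underline K(\beta)$ and $\overline K(\beta)$ equal*
$$\begin{cases}\vartheta^{\,1-c+o(1)}&\text{if }c\le1,\\ 1+o(1)&\text{if }c>1.\end{cases}$$

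*Proof.* Theorem 1 gives $\underline K\ge\max\{1,\vartheta^{1-c}\}$. Taking $\eta=\lambda^{-1/2}$ in (3) gives $H^-/H\to1$, and so $\beta H^-\to\infty$. For fixed $\delta$, (2) becomes
$$\overline K\le(1+o(1))\big(1+\vartheta^{\,1-(1-\delta)c+o(1)}\big).$$
If $c>1$, choose $\delta$ with $(1-\delta)c>1$. Otherwise let $\delta\downarrow0$. ∎

*Remark 2.* The guarantees (1) add under adaptive composition [17]. Alg. 2 can therefore replace the trusted Gaussian aggregator in each step of private gradient descent. Any convergence bound that uses only unbiasedness and variance carries over, with the noise variance multiplied by the overhead.

## V. Examples

In both examples $p_j=p$ for a fixed $p\in(0,1)$, and we let $n\to\infty$ after $d\to\infty$.

**No links between clients.** Here $\vartheta=n$, and each client is protected against all other parties together. We have
$$H^-=\tfrac14p(n-1)h_2(p),\qquad H^+=\big(1+p(n-1)\big)h_2(p).$$
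Reliable uplinks force overhead $n$. With blockages, Theorem 2 gives overhead $O(1/p)$ in $O\big(d\ln n/(np\,h_2(p))\big)$ slots. By Theorem 1, any bounded overhead needs at least
$$(1-o(1))\,\frac{d\ln n}{2np\,h_2(p)} \tag{4}$$
slots, so this order is optimal.

**Ring topology.** Link each client to its $m$ nearest neighbors on each side, where $m\to\infty$ and $m=n^{o(1)}$. The Lovász number lies between the independence number and the clique cover number, so
$$\lfloor n/(2m+1)\rfloor\le\vartheta\le\lceil n/(2m+1)\rceil.$$
Also $\lambda=(2m+1)p\to\infty$. By Corollary 2, the threshold for trusted-server accuracy is
$$(1+o(1))\,\frac{d\ln n}{2n\,h_2(p)}$$
slots, and the choice $Q=I$ attains it. Comparison with (4) shows that relaying saves a factor of at least $(1-o(1))/p$ over every protocol without client links.

## VI. Conclusions

In the blind relaying model, unobserved blockages are a privacy resource that is measured by their entropy. For high-dimensional updates, we determined the number of slots needed for a target overhead up to universal constants when $\lambda\ge2$ and the target is in the range of Corollary 1. For well-connected neighborhoods and large $\vartheta$, we found the exact threshold at which the error meets that of a trusted server.

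Several questions remain open. The exact exponent is not determined when neighborhoods are poorly connected. Theorem 2 gives no explicit bound on the dimension it needs, and it relies on large masks. Theorem 1 uses unrestricted updates, and we do not claim it for updates confined to a small ball. Power constraints and actively malicious parties are outside our model.

## Appendix A: Proof of Theorem 1

Draw the updates independently from $N(0,\rho^2I_d)$, and let $Z=\sum_ix_i-\hat y$. It suffices to bound $\mathbb E\|Z\|^2$, which we may assume is finite, and then let $\rho\to\infty$.

Write $\mathsf N(X\mid Y)=e^{2h(X\mid Y)/d}/(2\pi e)$ for the conditional entropy power. Every estimator of $X$ from $Y$ has squared error at least $d\,\mathsf N(X\mid Y)$.

**Step 1: Privacy leaves entropy.** Let $u$ be uniform on the unit ball and independent of everything else. Letting $\alpha\downarrow1$ in (1) bounds the Kullback–Leibler divergence by $1/(2\sigma^2)$. By the chain rule, for each fixed $u$, the divergence of the law of $(x_i+u,W_i)$ from that of $(x_i,W_i)$ is at most
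$$\Delta=\frac1{2\sigma^2}+\frac1{2\rho^2}.$$
Mutual information is at most the average divergence from any fixed law. Therefore
$$h(x_i+u\mid W_i)-h(x_i\mid W_i)=I(u;x_i+u,W_i)\le\Delta.$$
The first entropy is finite, so both are.

The conditional entropy power inequality [19] gives $\mathsf N(x_i+u\mid W_i)\ge\mathsf N(x_i\mid W_i)+\mathsf N(u)$. Combining the two inequalities,
$$\mathsf N(x_i\mid W_i)\ge\frac{\mathsf N(u)}{e^{2\Delta/d}-1}. \tag{5}$$
The right side tends to $\sigma_d^2$ as $\rho\to\infty$. Since $\hat y-\sum_{l\ne i}x_l$ estimates $x_i$ from $W_i$, this proves the lower bound $d\sigma_d^2$.

**Step 2: Conditional independence.** Let $\Gamma_i(t)=\tau(t)$ if some client in $\bar{\mathcal N}_i$ is unblocked in slot $t$, and let $\Gamma_i(t)=\bot$ otherwise. Put $\Gamma_i=(\Gamma_i(t))_{t\le T}$. Define three collections:

- $\mathcal I_i$ contains the updates and coins of the clients in $\bar{\mathcal N}_i$.
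- $\mathcal O_i$ contains all other updates and coins, and the whole sequence $\tau$.
- $\mathcal C_i$ begins with the updates of the neighbors of $i$. It then lists, in order, the messages that cross the boundary of $\bar{\mathcal N}_i$. For each slot it lists $\Gamma_i(t)$ followed by $\sum_{j\in\bar{\mathcal N}_i}\tau_j(t)m_j(t)$.

The collections $\mathcal I_i$ and $\mathcal O_i$ are independent. Each entry of $\mathcal C_i$ is a function of the earlier entries and of just one of these collections. Conditioning on such an entry preserves conditional independence. By induction and martingale convergence, $\mathcal I_i$ and $\mathcal O_i$ are independent given $\mathcal C_i$.

Let $\mathcal F_i$ be the sigma-field generated by $(\mathcal O_i,\mathcal C_i)$, or equivalently by $(W_i,\tau)$. The record $\mathcal C_i$ is a function of $(W_i,\Gamma_i)$. Indeed, a partial sum is zero when $\Gamma_i(t)=\bot$, and otherwise it equals the received sum minus known terms. Hence $x_i$ has the same conditional law given $\mathcal C_i$, given $(W_i,\Gamma_i)$, and given $\mathcal F_i$.

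**Step 3: The cost of revealing the blockages.** The entropy of $\Gamma_i(t)$ is the bracket in the definition of $H^+$. Whether slot $t$ is opened is independent of $\tau(t)$. Gibbs' inequality and Wald's identity therefore bound the entropy of $\Gamma_i$ given $T$ by
$$\mathbb E\sum_{t\le T}\ln\frac1{P(\Gamma_i(t))}\le\beta dH^+,$$
where $P$ is the law of $\Gamma_i(1)$. Since $W_i$ determines $T$, we get $h(x_i\mid\mathcal F_i)\ge h(x_i\mid W_i)-\beta dH^+$. Thus the residual $e_i=x_i-\mathbb E[x_i\mid\mathcal F_i]$ satisfies
$$\mathbb E\|e_i\|^2\ge d\,\mathsf N(x_i\mid W_i)\,e^{-2\beta H^+}. \tag{6}$$

**Step 4: Orthogonality.** By Step 2, $e_i$ is a function of $(\mathcal I_i,\mathcal C_i)$. If $\bar{\mathcal N}_i\cap\bar{\mathcal N}_l=\emptyset$, all of $\bar{\mathcal N}_i$ belongs to the coalition against $l$. Then $e_i$ is $\mathcal F_l$-measurable, and $\mathbb E\langle e_i,e_l\rangle=0$. Moreover, $Z-x_i$ is $\mathcal F_i$-measurable, so $\mathbb E\langle Z,e_i\rangle=\mathbb E\|e_i\|^2$.

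By definition [18], $\vartheta$ is the minimum of $\max_i\langle w,w_i\rangle^{-2}$ over unit vectors $w,w_1,\dots,w_n$ with $w_i\perp w_l$ for distinct non-adjacent vertices of $G^2$. Apply this to $Z,e_1,\dots,e_n$, normalized in $L^2$, to obtain
$$\mathbb E\|Z\|^2\ge\vartheta\min_i\mathbb E\|e_i\|^2.$$
Together with (5) and (6), this proves the bound. The argument allowed messages between any two parties.

If the PS is told the states, then $W_i$ determines $\Gamma_i$, and Step 3 costs nothing. If each client is told its own states, count them among that client's coins and omit $\Gamma_i$. The partial sums are then functions of $W_i$, and again Step 3 costs nothing. ∎

## Appendix B: Proof of Lemma 1

Let $J_k$ be the quantity to be bounded, let $D=\delta^2/16$, and write $a_b=a(p_b)$. Let $\varphi_v$ be the centered Gaussian density with variance $v$ in each coordinate.

In Steps 1–3 we assume only that the total entropy lies between $(1-\delta/8)kB-O(1)$ and $kB+O(1)$. Then $N=O(k)$ and $\|\xi\|^2\le L$ for a constant $L$. By the law of large numbers, $\|\xi\|^2\le1+o_P(1)$.

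By symmetry, $J_k$ is the expected Fisher information of the law of $\nu_1$ given $C,\nu_2,\dots,\nu_k$. Fisher information is convex, so further conditioning can only increase this expectation.

**Step 1: Decorrelating the posterior.** Let $\mathcal G_m$ be generated by rows $2,\dots,k$ of $(C,\nu)$ and by $m$ additional rows, which measure the same $\xi$ with fresh Gaussian coefficients and noise. Let $\Sigma_m$ be the covariance of $\xi$ given $\mathcal G_m$.

By linear estimation, a new row $c$ lowers the expected trace of a posterior covariance $\Sigma$ by at least
$$\mathbb E_c\frac{\|\Sigma c\|^2}{c^\top\Sigma c+s^2}\ge\frac{(\operatorname{tr}\Sigma^2)^2}{\mathbb E_c\big[\|\Sigma c\|^2(c^\top\Sigma c+s^2)\big]}\ge\frac{\operatorname{tr}\Sigma^2}{3L+s^2}.$$
Here we used Cauchy–Schwarz and $\mathbb E_c[\|\Sigma c\|^2c^\top\Sigma c]=\operatorname{tr}\Sigma^2\operatorname{tr}\Sigma+2\operatorname{tr}\Sigma^3$. The decreases sum to at most $L$. Hence some $m\le\sqrt k$ satisfies $\mathbb E\operatorname{tr}\Sigma_m^2=O(k^{-1/2})$.

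Fix this $m$, and write $\mathcal G=\mathcal G_m$, $\mu=\mathbb E[\xi\mid\mathcal G]$ and $\zeta=\xi-\mu$.

**Step 2: The bits cannot be estimated accurately.** We claim that
$$\mathbb P(\|\zeta\|^2\le D)\to0. \tag{7}$$
With $q=1-p$, we have $a(p)=q^{-1}\ln(1/p)+p^{-1}\ln(1/q)\ge\ln(1/(pq))$. In particular $pq\le h_2(p)$, and
$$e^{-2a(p)/\delta}\le pq\cdot4^{1-2/\delta}\le\delta h_2(p)/4.$$
Every real number is at distance at least $1/2$ from one of $0$ and $1$. So for any $w\in\mathbb R^N$, the number of patterns with $\sum_ba_b(\tau_b-w_b)^2\le DkB$ is at most
$$e^{8DkB/\delta}\sum_\tau e^{-\frac8\delta\sum_ba_b(\tau_b-w_b)^2}\le e^{\delta kB/2}\prod_b\big(1+e^{-2a_b/\delta}\big)\le e^{3\delta kB/4+O(1)}. \tag{8}$$

Let $(C',\nu')$ be the $k'=k-1+m$ rows that generate $\mathcal G$, and fix $0<\epsilon<\delta B/16$. Note that $\frac12\ln(1+s^{-2})=(1-\delta)B$. By the law of large numbers, with probability tending to one,
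$$P(\tau)\le e^{-(1-\delta/8)kB+\epsilon k},\qquad\frac{\varphi_{s^2}(\nu'-C'\xi)}{\varphi_{1+s^2}(\nu')}\le e^{(1-\delta)kB+\epsilon k}.$$
On this event, the joint density of $(\tau,\nu')$ given $C'$ is at most $e^{-7\delta kB/8+2\epsilon k}\varphi_{1+s^2}(\nu')$. For each $(C',\nu')$, (8) bounds the number of patterns with $\|\xi-\mu\|^2\le D$. Summing over these patterns and integrating over $\nu'$ proves (7).

**Step 3: The remaining coordinate is nearly a Gaussian mixture.** The first row $c$ of $C$ is independent of $(\xi,\mathcal G)$. Let $\pi_c$ be the law of $\langle c,\zeta\rangle$ given $(\mathcal G,c)$. Its average $\bar\pi$ over $c$ is the mixture of the laws $N(0,\|\zeta\|^2)$ under the posterior.

Let $\zeta'$ be an independent posterior copy of $\zeta$. Given $\mathcal G$, the characteristic functions satisfy
$$\mathbb E_c|\hat\pi_c(t)-\hat{\bar\pi}(t)|^2=\mathbb E\Big[e^{-t^2\|\zeta-\zeta'\|^2/2}-e^{-t^2(\|\zeta\|^2+\|\zeta'\|^2)/2}\Big]\le t^2\,\mathbb E|\langle\zeta,\zeta'\rangle|\le t^2\sqrt{\operatorname{tr}\Sigma_m^2}.$$
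By Step 1, the distance $\big(\int|\hat\pi_c-\hat{\bar\pi}|^2e^{-t^2}dt\big)^{1/2}$ tends to zero in probability. This distance metrizes weak convergence.

Let $\mathcal J(\pi)$ be the Fisher information of $f=\pi*\varphi_{s^2}$. By Cauchy–Schwarz,
$$\frac{(f')^2}{f}\le\pi*\frac{(\varphi_{s^2}')^2}{\varphi_{s^2}},$$
and the right side has integral $s^{-2}$. Both sides converge pointwise when $\pi$ converges weakly. By generalized dominated convergence, $\mathcal J$ is weakly continuous, and it is bounded by $s^{-2}$.

It follows that $\mathcal J$ is uniformly continuous on the compact set of laws whose second moment is at most a given constant. The second moments of $\pi_c$ and $\bar\pi$ have expectation at most $L$. Markov's inequality then gives $\mathbb E|\mathcal J(\pi_c)-\mathcal J(\bar\pi)|\to0$. By convexity and (7),
$$J_k\le\mathbb E\frac1{s^2+\|\zeta\|^2}+o(1)\le\frac1{s^2+D}+o(1). \tag{9}$$
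This proves the bound $16/\delta^2$.

**Step 4: Improving the constant.** Now let the total entropy be $kB+O(1)$. Partition the bits into $\lceil8/\delta\rceil$ groups, each of entropy at most $\delta kB/8+O(1)$. For each group $S$, (9) applies to the bits outside $S$. Stam's inequality $\mathsf N(X)\,\mathbb E\|\nabla\ln f_X(X)\|^2\ge k$ in $\mathbb R^k$ [19], together with Jensen's inequality, gives
$$h(\nu\mid C,\tau_S)\ge\tfrac k2\ln\big(2\pi e(s^2+D)\big)-o(k).$$
Also $h(\nu\mid C)\le\frac k2\ln(2\pi e(s^2+1))+o(k)$. The $m$ additional rows carry $O(m)=o(k)$ nats about $\tau$. Since the bits are independent,
$$\sum_{b\in S}I(\tau_b;\mathcal G)\le I(\tau_S;\mathcal G)\le\tfrac k2\ln\tfrac1D+o(k). \tag{10}$$

The refined Pinsker inequality [20] states that
$$\mathrm{KL}\big(\mathrm{Bern}(w)\,\|\,\mathrm{Bern}(p)\big)\ge\frac{\ln(q/p)}{q-p}(w-p)^2,$$
where the coefficient is read as $2$ at $p=1/2$. This coefficient is at least $a(p)/2$. By symmetry and continuity it suffices to check $p<1/2$, where the claim rearranges to $q\ln q-p\ln p\ge0$. This function is concave on $[0,1/2]$ and vanishes at both ends.

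Apply the inequality to the posterior mean of each bit, and sum (10) over the groups:
$$\mathbb E\|\mu\|^2\le\frac2{kB}\sum_bI(\tau_b;\mathcal G)\le\frac{2\lceil8/\delta\rceil\ln(4/\delta)}B+o(1)\le\frac{36}{\delta^2B}+o(1).$$
Since $\|\xi\|\to1$ in probability, (7) gives $\|\zeta\|^2\ge\max\{D,1-2\|\mu\|\}-o_P(1)$. For $t\ge0$ we have $1/\max\{D,1-2t\}\le1+2t/D$. The first inequality in (9) now yields
$$J_k\le1+\frac{2\,\mathbb E\|\mu\|}D+o(1)\le1+\frac{192}{\delta^3\sqrt B}+o(1).\qquad∎$$

## Appendix C: Proof of Theorem 2

**Step 1: Parameters and error.** By [18, Thm. 3], there is a symmetric matrix $M$ with largest eigenvalue $\vartheta$ that equals $1$ on the diagonal and on the non-edges of $G^2$. For $\vartheta'>\vartheta$, let $Q=I+(\mathbf 1\mathbf 1^\top-M)/\vartheta'$. Then $\vartheta'Q\succ\mathbf 1\mathbf 1^\top$. Hence $Q$ is admissible and $\mathbf 1^\top Q^{-1}\mathbf 1<\vartheta'$.

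Let $\eta$ attain $H^-$. Fix $s_0>0$, $0<B<\beta H^-$ and $\beta'\in(B/H^-,\beta)$, and take
$$\ell=\lfloor\beta'k\rfloor,\qquad s^2=\frac1{e^{2(1-\delta)B}-1},\qquad\kappa^2>\sigma^2F_\delta(B).$$
We will fix a large $k$ and then let $d\to\infty$, with $A$ and $R$ growing sufficiently fast in $d$. Line 4 of Alg. 2 takes $O(1)$ slots in expectation, so $\mathbb ET\le\beta d$ for large $d$.

Before the final rotation, the error is
$$s_0\sum_iz_i+\kappa s\sum_ig_i+\sum_t\sum_{j\notin\mathcal R_t}(\tau_j(t)-p_j)c_{tj}.$$
The three terms are independent and centered. The variance per coordinate is therefore at most
$$ns_0^2+\kappa^2s^2\vartheta'+\kappa^2\beta H/B+o(1). \tag{11}$$

**Step 2: The coalition's view.** Fix a client $i$. Call slot $t$ *covered* if $\bar{\mathcal N}_i$ contains an unblocked relay. Consider the states $\tau_j(t)$ with $t$ covered, $j\notin\mathcal R_t$ and $0<p_j<1$. Given the relay sets and the relays' states, these are independent Bernoulli variables.

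By the definition of $H^-$, their expected entropy per slot is at least $H^-$. Their total entropy in a block is thus at least $kB$, with probability tending to one as $k\to\infty$. In that case, order them and call the shortest initial segment with entropy at least $kB$ the *hidden bits* of the block. Otherwise the block has no hidden bits.

Give the coalition all other link states, all $z_l$, all $g_l$ with $l\ne i$, and all masks drawn by clients other than $i$.

The coalition's view of Alg. 1 can be simulated from $(g_l)_{l\ne i}$. The failed trials are independent of the accepted sample. In the accepted trial, the coin of a client $j\notin\bar{\mathcal N}_i$ is constrained only through $E_j$, which does not involve $g_i$.

Let $b_t$ be the sum of $(\tau_j(t)-p_j)c_{tj}$ over the hidden bits of slot $t$. After known terms are subtracted, the rest of the view is equivalent to
$$(b_t+U_{ti})_{t\text{ covered}}\qquad\text{and}\qquad Ox_i+\kappa sg_i+\sum_tb_t.$$
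We make two changes to this view.

- Replace $b_t+U_{ti}$ by $U_{ti}$. Given all variables other than the masks of client $i$, the $U_{ti}$ in covered slots are independent Gaussians with known variances at least $A^2$. The change in total variation is at most $\mathbb E(\sum_t\|b_t\|^2)^{1/2}/A$.
- Replace the truncated law of each coordinate of $g$ by $N(0,Q^{-1})$. The change is at most $d'$ times the Gaussian mass outside $[-R,R]^n$.

Both changes are $o(1)$, uniformly in the updates, for suitable $A$ and $R$. Since $Q_{ii}=1$, the vector $g_i$ is now a known vector plus standard Gaussian noise.

Thus, up to total variation $o(1)$, the view is a post-processing of the following experiment. The coalition sees $O$. For each block it also sees independent side information, whose law does not depend on the updates, and that block of $Ox_i$ plus noise $\kappa\nu$. Here $\nu$ is as in Lemma 1, or $\nu=sz$ if the block has no hidden bits.

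By rotation invariance of the $c_{tj}$, the Fisher information matrix of a block, averaged over the side information, has the form $\sigma_1^{-2}I_k$. Lemma 1 holds along every sequence of bit families, and hence uniformly over those that arise here. Blocks without hidden bits contribute $o(1)$ as $k\to\infty$. We can therefore fix $k$ so that $\sigma_1>\sigma$ for every client.

**Step 3: The privacy loss is asymptotically Gaussian.** Take any sequence of adjacent inputs with $d\to\infty$, and pass to a subsequence along which $\|x_i-x_i'\|\to r\le1$. The blocks $v_1,v_2,\dots$ of $O(x_i-x_i')$ satisfy $\max_b\|v_b\|\to0$ in probability.

Let $\psi_b$ be the conditional log-density of the noise in block $b$. Its second and third derivatives are, up to constants, posterior cumulants of $C\xi$. They are therefore bounded by a polynomial in $\|C\|$. By Taylor's theorem, the log-likelihood ratio in the experiment of Step 2 is
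$$-\sum_b\langle v_b,\nabla\psi_b\rangle-\frac12\sum_bv_b^\top\nabla^2\psi_b\,v_b+o_P(1),$$
where the derivatives are evaluated at the noise.

The scores $\nabla\psi_b$ are i.i.d. and centered, with covariance $\sigma_1^{-2}I_k=-\mathbb E\nabla^2\psi_b$. By Lindeberg's theorem and the law of large numbers, the log-likelihood ratio converges in law to $N\big(r^2/(2\sigma_1^2),\,r^2/\sigma_1^2\big)$.

Write $\mathsf E_\gamma(P\|P')=\sup_S\big(P(S)-\gamma P'(S)\big)$ for $\gamma\ge1$. Let $\mathsf G_v(\gamma)$ be its value for $N(1,v^2)$ against $N(0,v^2)$. The divergence $\mathsf E_\gamma$ is the expectation of a bounded continuous function of the log-likelihood ratio. It is also continuous in total variation and does not increase under post-processing. Hence the laws $P,P'$ of the actual views satisfy
$$\limsup_{d\to\infty}\mathsf E_\gamma(P\|P')\le\mathsf G_{\sigma_1}(\gamma),\qquad\mathsf E_\gamma(P\|P')\le\mathsf G_{s_0}(\gamma). \tag{12}$$
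The second bound holds for every $d$, because $x_i$ enters the protocol only through $Ox_i+s_0z_i$. Both bounds also hold with $P$ and $P'$ exchanged.

**Step 4: Rényi privacy.** The integral representation of $f$-divergences [21] gives
$$\frac{e^{(\alpha-1)D_\alpha(P\|P')}-1}{\alpha(\alpha-1)}=\int_1^\infty\Big[\gamma^{\alpha-2}\,\mathsf E_\gamma(P\|P')+\gamma^{-\alpha-1}\,\mathsf E_\gamma(P'\|P)\Big]d\gamma.$$
The function $\mathsf G_{s_0}$ decays faster than any power of $\gamma$. By (12) and dominated convergence, the left side is at most
$$\frac{e^{\alpha(\alpha-1)/(2\sigma_1^2)}-1}{\alpha(\alpha-1)}+o(1),$$
uniformly in $\alpha\in(1,\omega]$. Replacing $\sigma_1$ by $\sigma$ increases this fraction by at least $\frac1{2\sigma^2}-\frac1{2\sigma_1^2}>0$. The sequence of inputs was arbitrary, so (1) holds for all sufficiently large $d$.

Finally, in (11), let $s_0\downarrow0$, $\vartheta'\downarrow\vartheta$, $\kappa^2\downarrow\sigma^2F_\delta(B)$ and $B\uparrow\beta H^-$. This gives (2). The same argument with $\ell=0$ and $\kappa s=\sigma_1\downarrow\sigma$ gives $\overline K(\beta)\le\vartheta$, whether or not the link states are observed. ∎

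## References

[1] M. Yemini, R. Saha, E. Ozfatura, D. Gündüz, and A. J. Goldsmith, "Semi-decentralized federated learning with collaborative relaying," *ISIT*, 2022, arXiv:2205.10998. Extended version: arXiv:2202.11850.

[2] R. Saha, M. Seif, M. Yemini, A. J. Goldsmith, and H. V. Poor, "Privacy preserving semi-decentralized mean estimation over intermittently-connected networks," arXiv:2406.03766, 2024.

[3] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," arXiv:2410.12045, 2024.

[4] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," *CRYPTO*, 2008.

[5] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," *ESA*, 2012.

[6] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289, 2024.

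[7] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *ISIT*, 2020.

[8] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

[9] B. Hasırcıoğlu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," *ICASSP*, 2021.

[10] C. Crépeau and J. Kilian, "Achieving oblivious transfer using weakened security assumptions," *FOCS*, 1988.

[11] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," *FOCS*, 2006.

[12] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[13] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[14] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

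[15] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[16] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[17] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," *STOC*, 2018.

[18] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, 1979.

[19] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.

[20] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Trans. Inf. Theory*, 2005.

[21] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, 2016.
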